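# How Many Directions of Nearness Can a Set of Space-Filling Curves Conduct?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongin's multiple scanning gives close pre-images to close points of the $N$-dimensional cube that differ in one coordinate. We ask how many directions a fixed number of space-filling curves can serve in this way at all scales. A set of directions can be served by two curves exactly when it is linearly independent. Further, $s+1$ curves serving all $s$-dimensional coordinate vicinities serve no other direction. For $2\le k\le N$ curves we impose a stability condition: near each point, one curve serves all short segments of a given direction. Under this condition the largest number of directions in general position lies between $k\lfloor N/2\rfloor$ and $k(N+k-2)/2$, and equals the upper bound for $k=2$ and $k=N$. The constructions use curves with Hölder exponent $1/N$.

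**Key words.** Space-filling curves, multiple scanning, lower bounds, dimension theory.

## 1. Introduction

A Peano curve reduces a multi-extremal problem in $N$ variables to a problem in one variable, but close trial points may receive distant pre-images. Strongin (1992) proposed to use several shifted curves jointly. By his Theorem 1, $L+1$ curves ensure that the end-points of an axis-parallel segment of length at most $2^{-p}$, $p\le L$, have pre-images within $2^{-pN}$ on one curve. His proof puts the whole segment on an arc of that parameter length. Thus nearness is conducted in $N$ directions by a number of curves independent of $N$. Later schemes employ rotated curves (see, e.g., Barkalov *et al.* (2010)).

The requirement of conducting *all* directions is well understood. The shifts of Chan (1998) meet it with $N+1$ curves, and $N+1$ dyadic grids are optimal for covering balls (Conde (2013)). Chervonenkis and Kupavskii (2026) and Chen *et al.* (2026) proved that exactly $N$ trees are needed to approximate all distances. These lower bounds use pairs of points in every direction. They leave open whether two curves could conduct any prescribed finite set of directions.

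Here we show that two curves cannot conduct even one direction beyond the $N$ axes, and prove the analogous statement for $s$ varying coordinates (Section 3). Under a stability condition, $k\le N$ curves conduct at most $k(N+k-2)/2$ directions in general position (Section 4). A new set of three curves conducts $3\lfloor N/2\rfloor$ such directions, which makes this bound asymptotically sharp for every $k=o(N)$, odd or even (Section 5). In that range each curve is worth about $N/2$ directions.

## 2. Scannings and Conducted Directions

SCANNINGS. Let $N\ge2$, let $D=[-1/2,1/2]^N$, and let $\Omega$ be the interior of $D$. Distances are taken in the maximum norm. A *scanning* is a continuous map $[0,1]\to\mathbb R^N$ covering $D$, for which the points having exactly one pre-image are dense in $D$. The last condition prevents a concatenation of several curves from counting as one. A *Peano scanning* is, in addition, Hölder with exponent $1/N$ and takes intervals to sets of proportional volume.

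Given scannings $y^1,\dots,y^k$, let $G$ be the set of points $y\in\Omega$ having a unique pre-image $x_l(y)$ for every $l$. The points whose pre-image set has diameter at least $\varepsilon>0$ form a closed nowhere dense subset of $D$. Hence $G$ is residual in $\Omega$. By compactness, each $x_l$ is continuous on $G$.

A *direction* is a non-zero vector up to a scalar factor. Directions are in *general position* if any $N$ or fewer of them are linearly independent.

DEFINITION 1. The scannings *conduct* a subspace $P$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\min_l \operatorname{diam}x_l(S)<\varepsilon$$
for every $S\subset G$ of diameter less than $\delta$ lying in a translate of $P$. They conduct a direction $\theta$ if they conduct the line $\mathbb R\theta$.

DEFINITION 2. A conducted direction $\theta$ is conducted *stably* if for each $y\in\Omega$ there is $l$ such that $x_l(p)-x_l(q)\to0$ as $p,q\to y$ in $G$ with $p-q\parallel\theta$.

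Stability is akin to the "strong" tree covers of Bikeev *et al.* (2025). Neither definition prescribes a rate. All our constructions have the following stronger property, with the rate of Strongin's theorem.

CONDITION H. *There is $C$ such that for each open cube $B$ of edge $\delta$ one can choose $l$ as follows: for every translate $P'$ of $P$, the set $B\cap P'\cap D$ lies in the image under $y^l$ of an interval of length at most $(C\delta)^N$.*

Condition H implies that $P$ is conducted. It also implies that every direction in $P$ is conducted stably: for cubes shrinking to their centre $y$, some $l$ is chosen infinitely often.

SHIFTED CURVES. The next statement is the argument of Chan (1998) applied to $s$ coordinates.

PROPOSITION. *For $1\le s\le N$, some $s+1$ shifted Hilbert curves satisfy Condition H for all $s$-dimensional coordinate subspaces.*

*Proof.* Let $d$ be the odd number among $s+1,s+2$. Let curve $l$, $1\le l\le s+1$, fill the cube of edge 2 with lowest vertex $-(1/2+l/d)(1,\dots,1)$. We take $C=d$, so only $\delta\le1/d$ matters. Choose $p\ge0$ with $2^{-p-1}<d\delta\le2^{-p}$.

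In the partitions into subcubes of edge $2^{-p}$, parallel hyperplanes of different curves are at least $2^{-p}/d\ge\delta$ apart. For each of the $s$ varying coordinates, $B$ therefore meets the corresponding hyperplanes of at most one curve. For a remaining curve, $B\cap P'\cap D$ lies in one closed subcube. This subcube is the image of an interval of length $2^{-(p+1)N}<(d\delta)^N$. ∎

CUTS. Both impossibility proofs reduce the curves to two-valued functions (cf. the cuts of trees in Chervonenkis and Kupavskii (2026)). A *cut* of curve $l$ is a function $f=\sigma\circ x_l$, where $\sigma:[0,1]\to\{-1,1\}$ is a step function with finitely many jumps. Each jump point must either lie outside the closure of $x_l(G)$ or equal $x_l(g)$ for some $g\in G$. Such a point $g$ is a *gate*. A *system* consists of cuts $f_1,\dots,f_k$, one of each curve, no two sharing a gate.

Cuts are evaluated on the set $G_0$ obtained from $G$ by deleting the finitely many gates under consideration. They are locally constant there. Since $G_0$ is residual, we have the *moving principle*: any finite subset of $\Omega$ can be moved into $G_0$ by an arbitrarily small translation, preserving the values of the cuts at those points that were already in $G_0$.

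LEMMA 1. *Let $k\ge2$.*

(i) *For disjoint compact sets $K^-,K^+\subset\Omega$, each curve has a cut equal to $\pm1$ near $K^\pm$, with gates outside any prescribed finite set.*

(ii) *If $P$ is conducted, then for each system there is $\eta>0$ such that some $f_l$ is constant on any given set $S\subset G_0$ of diameter less than $\eta$ in a translate of $P$.*

(iii) *If $\theta$ is conducted stably, then for each system and each $y\in\Omega$ there are $l$ and a cube about $y$ in which $f_l(p)=f_l(q)$ whenever $p-q\parallel\theta$.*

*Proof.* (i) An open parameter interval either misses $x_l(G)$ or contains infinitely many of its points. So the permitted jump points are dense. Use them to divide $[0,1]$ into intervals with images of diameter less than $\rho=\operatorname{dist}(K^-,K^+)/3$. Put $\sigma=1$ on exactly those intervals whose images meet the $\rho$-neighbourhood of $K^+$.

(ii), (iii) Suppose that $f_l$ is non-constant on sets $S_n$ with $\operatorname{diam}x_l(S_n)\to0$. Along a subsequence, $x_l(S_n)$ converges to a jump point in the closure of $x_l(G)$. Hence $S_n$ converges to a gate of $f_l$. All the other cuts are constant near this gate.

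If (ii) failed, Definition 1 would give such sets $S_n$ with all cuts non-constant, a contradiction. For (iii), take $l$ from Definition 2. If $f_l$ fails in every cube about $y$, then $y$ is a gate of $f_l$, and any other cut will do. ∎

## 3. Coordinate Vicinities Cannot Be Enlarged

THEOREM 1. *Let $1\le s<N$. If $s+1$ scannings conduct all $s$-dimensional coordinate subspaces, then they conduct no direction having more than $s$ non-zero coordinates. Consequently, a set of directions is conducted by some pair of scannings if and only if it is linearly independent.*

COMMENT 1. Stability is not assumed here. For two curves it is even enough to require Definition 1 for two-point sets. Indeed, let each pair in $S$ be $\varepsilon$-close in $x_1$ or in $x_2$, and let $a,b\in S$ satisfy $|x_1(a)-x_1(b)|>2\varepsilon$. Then $a,b$ are $\varepsilon$-close in $x_2$, and every point of $S$ is $\varepsilon$-close in $x_2$ to one of them. Thus $\operatorname{diam}x_2(S)\le3\varepsilon$.

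*Proof.* Put $k=s+1$. The shape of $\Omega$ plays no part below, so linear changes of coordinates are allowed. All boxes have axis-parallel edges.

A cut *depends on $y_i$* in an open box $B$ if it differs at two points of $B\cap G_0$ that differ only in coordinate $i$. By the moving principle, a cut takes equal values at points of $B\cap G_0$ that differ only in coordinates on which it does not depend.

Let $C\subset\Omega$ be a closed box whose edges run along a set $I$ of coordinates. We say that $|I|$ cuts *cross* $C$ if, for some bijection $\pi$ from their indices to $I$, each $f_l$ has opposite constant signs near the two facets of $C$ orthogonal to axis $\pi(l)$. Neighbourhoods are taken in $\mathbb R^N$. We first show that a crossing contains a product structure.

LEMMA 2. *Under the hypothesis of Theorem 1, let a system cross a $k$-dimensional box $C$ with edges along $I$, contained in an open box $B\subset\Omega$. Then there are an open box $B'\subset B$ and a box $K\subset B'$ with edges along $I$, crossed by the system with some bijection $\pi$, such that in $B'$ each $f_l$ depends on no coordinate of $I$ except $\pi(l)$.*

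*Proof.* (1) Take $\eta$ from Lemma 1(ii) for all $s$-dimensional coordinate subspaces. Cover $C$ by a grid of mesh less than $\eta/4$ and move its nodes into $G_0$. For a node $p$ and $i\in I$, let $\Delta_i(p)$ be the set of nodes that share a cell with $p$ and have the same $i$th coordinate. Some cut is constant on each $\Delta_i(p)$.

Put $\varphi_l(p)=f_l(p)$ if $f_l$ is constant on $\Delta_i(p)$ for some $i$, and $\varphi_l(p)=0$ otherwise. Extend $\varphi_l$ multilinearly over the cells. It is non-positive on one facet of the box and non-negative on the opposite facet, with different pairs of facets for different $l$. By the Poincaré–Miranda theorem (Miranda (1940)), such functions have a common zero.

Let $E$ be the vertex set of the smallest grid face containing this zero, and let $K$ be a cell containing $E$. Fix $p\in E$. For $i\in I$ choose $l(i)$ with $f_{l(i)}$ constant on $\Delta_i(p)$. Since $\varphi_{l(i)}(p)\ne0$, the function $\varphi_{l(i)}$ has the opposite sign at some $q\in E$. So $f_{l(i)}$ is constant, with that opposite sign, on some $\Delta_j(q)$.

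If $j\ne i$ or $q_i=p_i$, the sets $\Delta_i(p)$ and $\Delta_j(q)$ share a vertex of $K$, which is impossible. Hence $f_{l(i)}$ has opposite constant signs on the vertex sets of the two $i$-facets of $K$. This property determines $i$, so $i\mapsto l(i)$ is a bijection. Let $\pi$ be its inverse.

(2) Let $[a_i,b_i]$, $i\in I$, be the coordinate ranges of $K$, and let $B'$ be the open $\gamma$-neighbourhood of $K$. Choose $\gamma$ so that $B'\subset B$, $\operatorname{diam}B'<\eta$, and all cuts are constant within $\gamma$ of each vertex of $K$.

Let $p,q\in B'\cap G_0$ differ only in coordinates from $I\setminus\{\pi(l)\}$. Let $T$ be the finite set of points whose $i$th coordinate belongs to $\{a_i,b_i,p_i,q_i\}$ for $i\in I$ and equals $p_i$ otherwise. Move $T$ into $G_0$, retaining the names of its points.

On the section $y_{\pi(j)}=a_{\pi(j)}$ of $T$, every cut except $f_j$ is non-constant, as the points near the vertices of $K$ show. So $f_j$ is constant there. Likewise it is constant, with the opposite sign, on the section $y_{\pi(j)}=b_{\pi(j)}$. The section $y_{\pi(l)}=p_{\pi(l)}$ meets both of these for every $j\ne l$. Therefore $f_l$ is constant on it, and $f_l(p)=f_l(q)$.

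This proves the independence. Taking $q$ near a vertex of $K$ shows also that the system crosses $K$. ∎

*Proof of Theorem 1.* (1) Suppose that $\theta$ is conducted and has support $J$, $|J|>s$. After rescaling the axes, $\theta=\sum_{i\in J}e_i$.

Consider an open box $B\subset\Omega$ and cuts $f_1,\dots,f_s$ without shared gates that cross a box $C\subset B$ with edges along some $I_0\subset J$. These exist by Lemma 1(i). Choose them to minimize the number of pairs $(l,i)$, $i\in J$, for which $f_l$ depends on $y_i$ in $B$.

Each $f_l$ depends on $y_{\pi(l)}$. Suppose that one of them also depends on another $y_h$, $h\in J$. Choose $I$ with $I_0\cup\{h\}\subset I\subset J$ and $|I|=k$. Thicken $C$ slightly along the coordinate in $I\setminus I_0$, and add a cut $f_k$ so that the system crosses the thickened box.

Lemma 2 gives $B'$ and $K$. The cuts $f_1,\dots,f_s$ cross a facet of $K$, and they have strictly fewer dependences in $B'$ than in $B$. This contradicts minimality. Thus, among the coordinates in $J$, each $f_l$ depends in $B$ only on $y_{\pi(l)}$.

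(2) Write $\theta=v+u$, where $v=\sum_{i\in I_0}e_i$ and $u\ne0$. Choose $\rho>0$ with $C+[0,\rho]u\subset B$. Complete the system by a cut $f_k$ equal to $-1$ near $C$ and to $1$ near $C+\rho u$.

Let $\tau=\rho/n$ with $n$ large. Take the points of $C+[0,\rho]u$ in the lattice of step $\tau$ through a vertex of $C$, and move them into $G_0$. Each $f_l$, $l\le s$, changes sign at some step in its own coordinate. So there is a lattice point $p_0$ near $C$ such that, for $p_j=p_0+j\tau u$,
$$f_l(p_j)\ne f_l(p_{j'}+\tau v),\qquad 1\le l\le s,\quad 0\le j,j'\le n. \tag{3.1}$$

Apply Lemma 1(ii) first to $\theta$ and then to the coordinate subspace of $I_0$. By (3.1), only $f_k$ can be constant on the pairs concerned, so
$$f_k(p_j)=f_k(p_{j+1}+\tau v)=f_k(p_{j+1}).$$
But $f_k(p_0)=-1$ and $f_k(p_n)=1$, a contradiction.

(3) A minimal dependent set of directions takes the form $e_1,\dots,e_r,e_1+\dots+e_r$, $r\ge2$, in suitable coordinates. By the case $s=1$, two curves cannot conduct it. An independent set extends to a basis, which two curves conduct by the Proposition applied in that basis. ∎

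## 4. An Upper Bound for $k$ Scannings

THEOREM 2. *Let $2\le k\le N$, and let $k$ scannings conduct stably a finite set $\Theta$ of directions. Then $\Theta$ is covered by proper subspaces $V_1,\dots,V_k$ such that, for each $j$, the directions of $\Theta$ outside $\bigcup_{l\ne j}V_l$ span at most $k-1$ dimensions. If $\Theta$ is in general position, then*
$$|\Theta|\le k(N+k-2)/2. \tag{4.1}$$

COMMENT 2. For $k<N$ affine images of Hilbert curves, in particular shifted or rotated ones, every conducted direction is conducted stably. Thus (4.1) needs no extra hypothesis for them.

To see this, fix $y\in\Omega$. Suppose that some curve has no partition hyperplane through $y$ transversal to $\theta$. Then, for each partition of this curve, every $\theta$-segment sufficiently near $y$ lies in one closed subcube, and Definition 2 holds at $y$.

Otherwise choose one such hyperplane for each curve. Their intersection contains a line, and hence a point $z\in\Omega$ that is not the image of a dyadic rational under any of the curves. Take $p,q\to z$ in $G$, with $p-q\parallel\theta$, separated by all $k$ hyperplanes. If $x_l(p)-x_l(q)\to0$ along a subsequence, these pre-images accumulate at a dyadic end-point mapped to $z$, which is impossible. So $\theta$ is not conducted.

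*Proof.* We use four classical facts about the dimension of compact metric spaces (Hurewicz and Wallman (1941), Chapters III, IV and VI).

(a) If $k$ closed sets separate $k$ different pairs of opposite facets of an $N$-cube, their intersection has dimension at least $N-k$.

(b) A compact space covered by countably many compact sets of dimension at most $n$ has dimension at most $n$.

(c) A nowhere dense compact subset of $\mathbb R^n$ has dimension at most $n-1$.

(d) A continuous map of a compact space with totally disconnected fibres does not lower dimension.

(1) For a cut $f$, let $R(f)$ be the closure in $\Omega$ of $\{p\in G_0:f(p)=1\}$. Call a set $R$ *$P$-invariant at $y$* if, within some cube about $y$, the relations $p\in R$ and $q-p\in P$ imply $q\in R$. This is an open condition on $y$. Invariance along several directions implies invariance along their span, in a smaller cube. Lemma 1(iii) and the moving principle give, for every system,
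$$\text{for all } y\in\Omega,\ \theta\in\Theta,\ \text{ some } R(f_l) \text{ is } \theta\text{-invariant at } y. \tag{4.2}$$

(2) Fix a closed $N$-cube $C\subset\Omega$. Take a system in which $f_l$ has opposite signs near the two $l$th facets of $C$. The boundary $W_l$ of $R(f_l)$ separates these facets. By (a), the set $\Gamma=C\cap W_1\cap\dots\cap W_k$ has dimension at least $N-k$.

Let $\Theta_l(y)$ be the set of $\theta\in\Theta$ along which $R(f_l)$ is invariant at $y$. The values of $\Theta_1(y),\dots,\Theta_k(y)$ divide $\Gamma$ into finitely many locally closed sets. Each is a countable union of compact sets. By (b), there is a compact $X\subset\Gamma$ with
$$\dim X\ge N-k \tag{4.3}$$
on which every $\Theta_l(y)$ equals a fixed set $\Theta_l$.

Put $V_l=\operatorname{span}\Theta_l$. These subspaces cover $\Theta$ by (4.2). They are proper, because the points of $X$ are boundary points of $R(f_l)$.

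(3) Fix $j$. Let $P$ be the span of the directions of $\Theta$ outside $\bigcup_{l\ne j}V_l$, and let $d=\dim P$. Then $P\subset V_j$. Near each point of $X$, the set $R(f_j)$ is therefore a cylinder along $P$ over a relatively closed set. Its boundary $W_j$ is the cylinder over the nowhere dense boundary of that set. By compactness and (c), the image of $X$ in $\mathbb R^N/P$ has dimension at most $N-d-1$.

Let $a\ne b$ lie in one fibre of the projection $X\to\mathbb R^N/P$. Replace $f_j$ in the system by a cut $f'$ of curve $j$ equal to $1$ near $a$ and to $-1$ near $b$. At the points of $X$, none of the unchanged sets $R(f_l)$ is invariant along any of the directions that generate $P$. By (4.2), $R(f')$ is $P$-invariant at every point of $X$.

Hence $R(f')$ meets the fibre in a relatively open and closed set containing $a$ but not $b$. The fibres are thus totally disconnected. From (d) and (4.3), $N-k\le N-d-1$, that is, $d\le k-1$.

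(4) In general position, each $V_l$ contains at most $N-1$ directions of $\Theta$, and at most $k-1$ of these lie in no other $V_j$. Counting incidences gives $2|\Theta|\le k(N-1)+k(k-1)$. ∎

## 5. Joint Scannings Approaching the Bound

THEOREM 3. *For $2\le k\le N$ there are $k$ Peano scannings satisfying Condition H for each of some $k\lfloor N/2\rfloor$ directions in general position. For $k=2$ and for $k=N$ the number of directions can be raised to $k(N+k-2)/2$.*

COMMENT 3. For even $k$ one pair of curves per basis is enough. The new case is $k=3$. There each curve has its own basis and shares about half of it with each of the other two. Its subcubes are replaced by blocks whose faces avoid the corresponding faces of the other curves.

*Proof.* We first construct three curves for $N\ge4$. Put $n=\lfloor N/2\rfloor$.

DIRECTIONS. Take sets $A_1,A_2,A_3$ of $n$ rational vectors each and a set $A_0$ of $N-2n$ rational vectors, all together in general position. For $l=1,2,3$, let the basis $F_l$ consist of all these vectors except those of $A_l$. Write $\theta^l(y)$ for the coordinate of $y$ at $\theta$ in $F_l$.

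Each $\theta\in F_l\setminus A_0$ belongs to exactly one other basis $F_{l'}$. We call $l'$ the *partner* of $l$ for $\theta$, and $\theta^{l'}$ the *partner functional of type $\theta$*. We require the following.

CONDITION 1. *For each $l$ and each $I\subset F_l\setminus A_0$ with $|I|\le n$, the partner functionals of the types in $I$ are linearly independent on $\operatorname{span}I$.*

This holds for generic vectors. Take $l=3$, say. Modulo $\operatorname{span}(A_0\cup A_3)$, the sets $A_1,A_2$ are two bases of an $n$-dimensional space, and the partner functionals are their dual bases. The determinant in question is a rational function of the vectors. It equals 1 when $A_2$ is a permutation of $A_1$ that keeps the members of $I$ distinct, so it does not vanish identically.

GRIDS. The grid of curve $l$ at *level* $t\ge0$ consists of the hyperplanes
$$\theta^l(y)\in M^{-t}(\alpha_{l,\theta}+\mathbb Z),\qquad\theta\in F_l, \tag{5.1}$$
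with rational offsets $\alpha_{l,\theta}$. We speak of $\theta$-hyperplanes and of $\theta$-faces of cells. The offsets are chosen to meet one more requirement.

CONDITION 2. *For each $l$, no $n+1$ level-0 hyperplanes of its partner functionals, of distinct types, have a common point.*

These functionals vanish on $A_0\cup A_l$, so any $n+1$ of them satisfy a non-trivial integer relation. Fix one relation for each collection. It suffices to make the corresponding finitely many combinations of offsets non-integer.

The integer $M$ will be large, odd, and congruent to 1 modulo the denominators of all the offsets. Then each level refines the preceding one, and the centre of a face remains the centre of a face.

LEMMA 3. *There are $r,C_0>0$ such that, for all large $M$, the level-1 cells of curve $l$ admit a colouring with the following properties. Each colour class has diameter at most $C_0$. Two cells with a common $\theta$-face, $\theta\notin A_0$, have the same colour if this face is within distance $r$ of a level-0 $\theta$-hyperplane of the partner.*

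*Proof.* A *flat of order $j$* is a non-empty intersection of $j$ level-0 partner hyperplanes of distinct types. By Condition 2, $j\le n$. By Condition 1, a flat $S$ with set of types $I$ admits a projection $\pi_S$ onto it along $\operatorname{span}I$. Call a map $\lambda:\mathbb R^N\to\mathbb Z^N$ *adapted to $S$ with radius $\rho$* if $\lambda=\lambda\circ\pi_S$ on the $\rho$-neighbourhood of $S$.

Start with coordinatewise rounding, and treat $j=n,\dots,1$ in turn. Suppose that $\lambda$ is adapted with radius $\rho$ to all flats of order greater than $j$. The arrangement of flats is periodic and locally finite. By compactness, a sufficiently small $\rho'<\rho$ has the following property. If $y$ is within $\rho'$ of a flat $S$ of order $j$ and of a different flat $S'$ of order at least $j$, then $S''=S\cap S'$ is a flat of order greater than $j$, and both $y$ and $\pi_Sy$ are within $\rho$ of it. As $\pi_{S''}\pi_S=\pi_{S''}$, in this situation
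$$\lambda(\pi_Sy)=\lambda(\pi_{S''}y)=\lambda(y). \tag{5.2}$$

Replace $\lambda$ by $\lambda\circ\pi_S$ on the $\rho'$-neighbourhood of each flat $S$ of order $j$. By (5.2), this is unambiguous and changes nothing within $\rho'$ of the flats of higher order. The new map is adapted with radius $\rho'$ to all flats of order at least $j$, and $|\lambda(y)-y|$ is still bounded.

The final map does not depend on $M$ and is adapted to all partner hyperplanes with some radius $2r$. Colour each level-1 cell by the value of $\lambda$ at its centre. The centres of two cells with a common $\theta$-face differ by a multiple of $\theta$. So the lemma holds once the cells have diameter less than $r$. ∎

BLOCKS. A *block* is a finite union of cells of one level, connected through faces, with two distinct marked points. These points, its *entry* and *exit*, are centres of boundary faces. A *chain* is a sequence of blocks with disjoint interiors in which each exit is the next entry.

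LEMMA 4. *For $N\ge3$ there is $c=c(N)>0$ with the following property. Let $Q$ be a block of unit cubes with entry $a$ and exit $b$. Subdivide its cubes into cells of edge $1/\nu$, $\nu$ odd, and partition these cells into face-connected pieces of diameter less than $c$. Then the pieces can be grouped into a chain from $a$ to $b$ that fills $Q$, with blocks of diameter at most $(4N\nu+1)c$.*

*Proof.* (1) A tour of a spanning tree gives a walk $Q_0,\dots,Q_m$ through face-adjacent unit cubes, from the cube at $a$ to the cube at $b$, visiting each cube at least once and at most $2N+2$ times. Label the visits so that distinct visits to cubes with centres within distance 5 get different labels. The number of labels needed depends only on $N$.

Fix for each label a generic vector of norm less than $1/4$. Let $z_j$ be the centre of $Q_j$ displaced by the vector of its label. The polygon $a,z_0,\dots,z_m,b$ lies in the interior of $Q$, except for its ends.

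If two non-consecutive edges are within distance 1, the visits involved have distinct labels. By genericity, the four end-points are then affinely independent, and the edges are disjoint. Up to translation there are only finitely many such pairs of edges, over all $Q$. Hence non-consecutive edges are at least $3c$ apart, for some $c=c(N)\le1/6$.

(2) The pieces meeting the polygon form a face-connected family. Choose in it a simple path from the piece containing $a$ to the piece containing $b$. The union of two adjacent pieces cannot meet non-consecutive edges, so this path meets every edge. Consequently it has a cell in, or next to, every unit cube of $Q$. Every piece is therefore at most $2N\nu$ adjacency steps from the path.

Grow a breadth-first forest on the pieces, rooted at the pieces of the path. Its trees, in the order of the path, are the required blocks. The entries and exits other than $a,b$ are centres of faces shared by consecutive roots. ∎

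*Proof of Theorem 3.* (1) At stage $l$, let curve $l$ have a single block: a parallelepiped of level-$l$ cells containing $D$ in its interior, with any entry and exit.

At stages $t=l+3,l+6,\dots$, scale the colouring of Lemma 3 by $M^{1-t}$. This colours the level-$t$ cells. In each block of stage $t-3$, take as pieces the face-connected components of the colour classes. In coordinates making the level-$(t-3)$ cells unit cubes, the pieces have diameter $O(M^{-2})$. Fix $M$ so large that Lemma 4 applies with $\nu=M^3$, and replace each block by the resulting chain.

The blocks of stage $t$ form a chain. Their diameters are at most $C_1M^{-t}$ and their volumes are at least $c_1M^{-tN}$, with positive constants independent of $t$.

Assign to the blocks consecutive closed subintervals of $[0,1]$ with lengths proportional to their volumes. Define $y^l(x)$ as the common point of nested blocks whose intervals contain $x$. Since consecutive blocks touch, this is unambiguous. Each interval is mapped onto its block.

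Parameters closer than the shortest interval of stage $t$ have images within $2C_1M^{-t}$, which gives the Hölder exponent $1/N$. Points outside the hyperplanes (5.1) of all levels have unique pre-images. Thus $y^l$ is a Peano scanning.

(2) Let $\theta\in A_1\cup A_2\cup A_3$, and consider the two curves whose bases contain $\theta$. Say that a $\theta$-face is *created* at stage $t$ if it separates two new blocks inside one old block. The cells on its two sides have different colours. By Lemma 3, it is at distance at least $rM^{1-t}$ from the partner's $\theta$-hyperplanes of level $t-1$. These hyperplanes contain all the $\theta$-faces created earlier by the partner.

The two curves never act at the same stage. Hence an open cube $B$ of edge $\delta\le rM^{1-t}$ misses all the $\theta$-faces created up to stage $t$ by one of them.

For that curve, consider its latest stage not exceeding $t$. This stage is at least $t-2$ if $t\ge3$. A $\theta$-segment in $B\cap D$ runs along a row of cells of that level and meets no created $\theta$-face. It therefore lies in one block, whose interval has length $O(M^{-tN})$. Taking the largest $t$ with $\delta\le rM^{1-t}$ gives Condition H for small $\delta$, and increasing $C$ gives it for all $\delta$. So the three curves conduct $3n$ directions.

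(3) For even $k$, apply the Proposition with $s=1$ to $k/2$ generic bases. This gives $kN/2$ directions, and in particular $N$ directions for $k=2$. For odd $k<N$, use the three curves above and $(k-3)/2$ further generic bases.

For $k=N$, apply the Proposition with $s=N-1$ and choose $N-1$ generic directions in each coordinate hyperplane. Any $N$ of these vectors form a matrix with one prescribed zero in each column, the zeros not all in one row. By Hall's theorem some term of its determinant avoids the zeros. So these $N(N-1)$ directions are in general position. ∎

COROLLARY. *Let $h\ge2$ and $N>(2h-1)(2h-3)$. For every set of $hN$ directions in general position, the least number of scannings conducting it stably is exactly $2h$.*

*Proof.* The set splits into $h$ bases, so $2h$ curves suffice. For $k=2h-1$, the right-hand side of (4.1) is less than $hN$. ∎

COMMENT 4. We do not know whether (4.1) holds for arbitrary scannings without stability when $k\ge3$. The constants in the three-curve construction are large, and no claim is made about the number of trials in a search algorithm.

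NUMERICAL EXAMPLE. For $N=100$, the largest number of stably conducted directions in general position satisfies the following bounds.

| Number of curves | 2 | 3 | 4 | 10 | 100 | 101 |
|---|---|---|---|---|---|---|
| At least | 100 | 150 | 200 | 500 | 9900 | $\infty$ |
| At most | 100 | 151 | 204 | 540 | 9900 | $\infty$ |
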